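\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\te}{\widetilde{e}}

\title{A Short Proof of the Law of Large Numbers\\ for Finite Free Multiplicative Convolution\\ of Polynomials with Non-Negative Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the law of large numbers of Fujie and Ueda for finite free multiplicative convolution powers of a monic polynomial with non-negative roots. It works with products of the largest roots, and its only estimate is that the maximum of finitely many non-negative numbers lies between their mean and their sum. The same estimate controls the empirical root distributions uniformly in the degree. For a compactly supported limiting root distribution, this and two known limit theorems give a short second proof of a conjecture of Fujie and Ueda, first settled by Arizmendi, Fujie, Perales and Ueda.
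\end{abstract}

\section{Introduction}

\subsection{Free probability theory}

Let $\calP_+$ be the set of probability measures on $[0,\infty)$, and let $\calP_{+,c}$ consist of those with compact support. We write $\xrightarrow{w}$ for weak convergence and $\nu^{1/n}$ for the image of $\nu\in\calP_+$ under $x\mapsto x^{1/n}$.

By the classical \emph{law of large numbers} (LLN), geometric means of independent copies of a positive random variable with integrable logarithm tend to a constant. In free probability, products are described by the free multiplicative convolution $\boxtimes$, and the limit is in general not a point mass. Tucci \cite{Tucci}, for bounded variables, and Haagerup and M\"oller \cite{HM}, for every $\mu\in\calP_+$, showed that $(\mu^{\boxtimes n})^{1/n}$ has a weak limit $\Phi(\mu)$, which they expressed through the S-transform of $\mu$.

\subsection{Finite free probability and main result}

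Finite free probability \cite{Marcus,MSS} replaces measures by polynomials of degree $d$, and $\boxtimes$ by the finite free multiplicative convolution $\boxtimes_d$ (Definition~\ref{def:conv}). Let $p$ be a monic polynomial of degree $d\ge1$ with non-negative roots $\Lambda=\{\lambda_1\ge\dots\ge\lambda_d\}$, listed with multiplicity. Its $n$-th convolution power $p^{\boxtimes_d n}$ again has non-negative roots, which we denote by
\[
\Lambda^{(n)}=\big\{\lambda_1^{(n)}\ge\dots\ge\lambda_d^{(n)}\big\}.
\]
For $0\le i\le d$, let
\[
\te_i(\Lambda):=\binom{d}{i}^{-1}\sum_{J\subset\{1,\dots,d\},\ |J|=i}\ \prod_{j\in J}\lambda_j
\]
be the mean of all products of $i$ roots. Empty products equal $1$. Fujie and Ueda proved the following finite version of the LLN.

\begin{Theorem}[{\cite[Theorem 1.1]{FU}}]\label{thm:main}
Suppose that the roots $\Lambda$ of a monic polynomial $p$ of degree $d$ are non-negative and that exactly $k$ of them are zero, where $0\le k\le d$. Then
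\[
\lim_{n\to\infty}\big(\lambda_i^{(n)}\big)^{1/n}=R_i(\Lambda):=
\begin{cases}
\te_i(\Lambda)/\te_{i-1}(\Lambda), & 1\le i\le d-k,\\
0, & d-k<i\le d.
\end{cases}
\]
\end{Theorem}

We know of two earlier routes to this theorem, and both bound an individual root by a quotient of consecutive coefficients. Fujie and Ueda obtain such bounds with binomial constants, treating the largest root, the other positive roots and the zero roots separately. Hall and Perales \cite[Theorem 1.3]{HP}, in a study of repeated differentiation, found the optimal constants, and their bounds can be substituted in the original argument.

Our proof needs no bound of this kind. We pass to the limit first and divide afterwards: the product of the $i$ largest of the numbers $(\lambda_j^{(n)})^{1/n}$ tends to $\te_i(\Lambda)$, by a single inequality that holds for all $i$ and also accounts for the zero roots.

The original proof is already elementary, and our ingredients are not new. Comparing an elementary symmetric polynomial with its largest term is a step within the quotient estimates of \cite{FU}. It is also the principle behind Graeffe's root-squaring method; see \cite{Ostrowski} and, for related bounds on products of roots, \cite{AGS}. Recovering growth rates from those of partial products is standard for Lyapunov exponents, as in \cite{Raghunathan}. Our contribution is to observe that, used in this order, these ideas make the other steps unnecessary and give an estimate independent of the degree.

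Section~\ref{sec:prelim} collects the definitions and quoted results. Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main} and compares it with the earlier arguments. In Section~\ref{sec:free}, which is not needed for that proof, we derive the degree-independent estimate and use it to reprove \cite[Conjecture 4.4]{FU}. This conjecture concerns limits in $\calP_{+,c}$ and was established in a stronger form in \cite[Theorem 1.3]{AFPU}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Free multiplicative convolution}

This subsection is used only in Section~\ref{sec:free}. If $X,Y\ge0$ are freely independent with laws $\mu,\nu\in\calP_+$, then $\mu\boxtimes\nu$ is the law of $\sqrt{X}Y\sqrt{X}$; see \cite{BV}. A product of bounded operators is bounded, so $\calP_{+,c}$ is closed under $\boxtimes$. From the free LLN we need only the existence of the limit.

\begin{Proposition}[{\cite[Theorem 2]{HM}}]\label{prop:HM}
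For each $\mu\in\calP_+$ there is $\Phi(\mu)\in\calP_+$ such that $(\mu^{\boxtimes n})^{1/n}\xrightarrow{w}\Phi(\mu)$ as $n\to\infty$.
\end{Proposition}

\subsection{Finite free multiplicative convolution}

\begin{Definition}\label{def:conv}
Write two monic polynomials of degree $d$ as
\[
p(x)=\sum_{i=0}^d(-1)^i\binom{d}{i}a_i\,x^{d-i},\qquad
q(x)=\sum_{i=0}^d(-1)^i\binom{d}{i}b_i\,x^{d-i}.
\]
Their \emph{finite free multiplicative convolution} is obtained by multiplying the normalized coefficients $a_i$ and $b_i$:
\[
(p\boxtimes_d q)(x):=\sum_{i=0}^d(-1)^i\binom{d}{i}a_ib_i\,x^{d-i}.
\]
\end{Definition}

By Vieta's formulas, $a_i=\te_i(\Lambda)$ when $p$ has roots $\Lambda$. It is classical that $p\boxtimes_d q$ has only non-negative roots whenever $p$ and $q$ do; see \cite{Szego} and \cite[Theorem 1.6]{MSS}. As in \cite{FU}, this fact is what gives the statement of Theorem~\ref{thm:main} its meaning. Our proof quotes nothing else.

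The \emph{empirical root distribution} of $p$ is $\frac1d\sum_{i=1}^d\delta_{\lambda_i}$. The next result is used only in Section~\ref{sec:free}.

\begin{Proposition}[{\cite[Theorem 1.4]{AGP}}]\label{prop:AGP}
For each $d$, let $p_d$ and $q_d$ be monic of degree $d$ with non-negative roots. If their empirical root distributions tend weakly to $\mu\in\calP_{+,c}$ and $\nu\in\calP_{+,c}$, respectively, then those of $p_d\boxtimes_d q_d$ tend weakly to $\mu\boxtimes\nu$.
\end{Proposition}

\section{Main result}\label{sec:main}

From now on we abbreviate $r_j^{(n)}:=\big(\lambda_j^{(n)}\big)^{1/n}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0\le i\le d$. Since $\boxtimes_d$ multiplies normalized coefficients, the $\binom{d}{i}$ products of $i$ roots of $p^{\boxtimes_d n}$ have mean $\te_i(\Lambda)^n$. They are non-negative, so the largest of them, $\lambda_1^{(n)}\cdots\lambda_i^{(n)}$, lies between their mean and their sum. Taking $n$-th roots gives
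\begin{equation}\label{eq:key}
\te_i(\Lambda)\ \le\ r_1^{(n)}\cdots r_i^{(n)}\ \le\ \binom{d}{i}^{1/n}\,\te_i(\Lambda).
\end{equation}
Hence $r_1^{(n)}\cdots r_i^{(n)}\to\te_i(\Lambda)$. If $1\le i\le d-k$, then $\te_{i-1}(\Lambda)>0$, and dividing two consecutive products gives $r_i^{(n)}\to\te_i(\Lambda)/\te_{i-1}(\Lambda)$. If $i>d-k$, then $\te_i(\Lambda)=0$, so the product in \eqref{eq:key} vanishes, and so does its smallest factor $r_i^{(n)}$.
\end{proof}

\begin{Remark}[comparison with the earlier arguments]
The proof in \cite[Section 3]{FU} also starts from $\te_i(\Lambda^{(n)})=\te_i(\Lambda)^n$. Before taking the limit, it goes through four further steps:
\begin{enumerate}\itemsep=0pt
\item[(a)] showing that convolution powers preserve the multiplicity of the root $0$;
\item[(b)] estimating the largest root on its own;
\item[(c)] bounding a quotient of two symmetric sums from below and from above, for $2\le i\le d-k$;
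\item[(d)] solving these bounds for $\lambda_i^{(n)}$ and rewriting them in normalized coefficients.
\end{enumerate}
The Hall--Perales bounds can replace (b)--(d). Their proof \cite[Section 2]{HP} rearranges a nested sum for one inequality, passes to the reversed polynomial for the other, and handles zero roots by a further reduction. In the proof above, \eqref{eq:key} and one division of limits take the place of all these steps.
\end{Remark}

\begin{Example}[equality cases]\label{ex:sharp}
For $p(x)=(x-1)^d$, the left inequality in \eqref{eq:key} is an equality. The right one is an equality whenever $i=d-k$, since only one product of $i$ roots is then non-zero. For instance, $p(x)=x^{d-1}(x-d)$ satisfies $p^{\boxtimes_d n}=p$, so $r_1^{(n)}=d^{1/n}$ while $R_1(\Lambda)=1$. In particular, the convergence of an individual root is not uniform in $d$.
\end{Example}

The shorter proof loses nothing in the rate of convergence.

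\begin{Remark}[rate of convergence]
For $1\le i\le d-k$, the cases $i$ and $i-1$ of \eqref{eq:key} give
\[
\binom{d}{i-1}^{-1/n}\le\frac{r_i^{(n)}}{R_i(\Lambda)}\le\binom{d}{i}^{1/n},
\]
which is exactly the estimate in \cite{FU}. By \cite[Theorem 1.3 and Remark 2.2]{HP}, the two binomial coefficients may be replaced by $i$ and $d-i+1$. We do not use this refinement, but it too has a short proof. List $\Lambda$ in any order as $x_1,\dots,x_d$. One of $x_i,\dots,x_d$ is at least $\lambda_i$, and one of $x_1,\dots,x_i$ is at most $\lambda_i$. Therefore
\[
\lambda_i\,x_1\cdots x_{i-1}\le\sum_{j=i}^d x_1\cdots x_{i-1}x_j,
\qquad
x_1\cdots x_i\le\lambda_i\sum_{j=1}^i\ \prod_{l\le i,\ l\ne j}x_l.
\]
Averaging over the $d!$ orders gives the Hall--Perales bounds
\[
\lambda_i\,\te_{i-1}(\Lambda)\le(d-i+1)\,\te_i(\Lambda),\qquad
\te_i(\Lambda)\le i\,\lambda_i\,\te_{i-1}(\Lambda),
\]
and the refinement follows by applying them to $\Lambda^{(n)}$.
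\end{Remark}

\section{Relation to the free multiplicative LLN}\label{sec:free}

We now let the degree vary. For a monic polynomial $p_d$ of degree $d$ with non-negative roots $\Lambda_d$, form the numbers $r_i^{(n)}$ as above and set
\[
\rho_{d,n}:=\frac1d\sum_{i=1}^d\delta_{r_i^{(n)}},\qquad
\nu_d:=\frac1d\sum_{i=1}^d\delta_{R_i(\Lambda_d)}.
\]
By Theorem~\ref{thm:main}, $\rho_{d,n}\xrightarrow{w}\nu_d$ as $n\to\infty$. A single root may converge slowly when $d$ is large, as Example~\ref{ex:sharp} shows. However, \eqref{eq:key} bounds the error in a whole product, so only a small proportion of the roots can do so.

\begin{Lemma}\label{lem:uniform}
Let $d,n\ge1$, and let $p_d$ be monic of degree $d$ with non-negative roots. For $0<s<t$, both
\[
\rho_{d,n}\big((t,\infty)\big)-\nu_d\big((s,\infty)\big)
\qquad\text{and}\qquad
\nu_d\big((t,\infty)\big)-\rho_{d,n}\big((s,\infty)\big)
\]
are at most $\dfrac{\log2}{n\log(t/s)}$.
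\end{Lemma}

\begin{proof}
Write $r_j=r_j^{(n)}$ and $R_j=R_j(\Lambda_d)$, and let $k$ be the multiplicity of $0$ in $\Lambda_d$. Both sequences are non-increasing in $j$, the second because it is the limit of the first. Both are positive exactly for $j\le d-k$, by \eqref{eq:key} and the definition of $R_j$. For $0\le i\le d-k$ we have $R_1\cdots R_i=\te_i(\Lambda_d)$, so \eqref{eq:key} and $\binom{d}{i}\le2^d$ place $\prod_{j\le i}(r_j/R_j)$ in $[1,2^{d/n}]$. Consequently,
\begin{equation}\label{eq:block}
2^{-d/n}\le\prod_{a<j\le b}\frac{r_j}{R_j}\le2^{d/n},\qquad 0\le a<b\le d-k.
\end{equation}

Take $a=\#\{j: R_j>s\}$ and $b=\#\{j: r_j>t\}$. Then $b\le d-k$, and the first difference in the statement is $(b-a)/d$. We may assume $b>a$. For $a<j\le b$ we have $r_j>t$ and $R_j\le s$, so \eqref{eq:block} gives $(t/s)^{b-a}\le2^{d/n}$. Taking logarithms proves the first bound. The second follows by exchanging the two sequences, which leaves \eqref{eq:block} unchanged.
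\end{proof}

The bound depends on neither $d$ nor $p_d$, so the limits in $n$ and $d$ can be interchanged. This gives the statement of \cite[Conjecture 4.4]{FU}.

\begin{Proposition}[a case of {\cite[Theorem 1.3]{AFPU}}]\label{prop:conj}
For each $d$, let $p_d$ be monic of degree $d$ with non-negative roots. If the empirical root distributions of $p_d$ tend weakly to $\mu\in\calP_{+,c}$, then $\nu_d\xrightarrow{w}\Phi(\mu)$ as $d\to\infty$.
\end{Proposition}

\begin{proof}
Fix $n$. By Proposition~\ref{prop:AGP} and induction, the empirical root distribution of $p_d^{\boxtimes_d n}$ tends weakly to $\mu^{\boxtimes n}\in\calP_{+,c}$ as $d\to\infty$. Since $x\mapsto x^{1/n}$ is continuous, $\rho_{d,n}\xrightarrow{w}(\mu^{\boxtimes n})^{1/n}$. For $0<s<t<u$, Lemma~\ref{lem:uniform} gives
\[
\rho_{d,n}\big((u,\infty)\big)-\frac{\log2}{n\log(u/t)}
\le\nu_d\big((t,\infty)\big)
\le\rho_{d,n}\big([s,\infty)\big)+\frac{\log2}{n\log(t/s)}.
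\]
Let first $d\to\infty$ and then $n\to\infty$. The portmanteau theorem, used at each step, and Proposition~\ref{prop:HM} yield
\[
\Phi(\mu)\big((u,\infty)\big)
\le\liminf_{d\to\infty}\nu_d\big((t,\infty)\big)
\le\limsup_{d\to\infty}\nu_d\big((t,\infty)\big)
\le\Phi(\mu)\big([s,\infty)\big).
\]
Now let $s\uparrow t$ and $u\downarrow t$. The distribution functions of $\nu_d$ then converge to that of $\Phi(\mu)$ at every $t>0$ that is not an atom of $\Phi(\mu)$, and all of them vanish for $t<0$. Convergence on this dense set implies weak convergence.
\end{proof}

\begin{Remark}
Arizmendi, Fujie, Perales and Ueda \cite{AFPU} prove more than Proposition~\ref{prop:conj}: they allow every $\mu\in\calP_+$ and also obtain the converse. Their argument goes through the convergence of a finite S-transform, which they establish using repeated differentiation, a partial order on polynomials and bounds for roots of Jacobi polynomials. For the conjecture as originally posed, \eqref{eq:key} and Propositions~\ref{prop:HM} and~\ref{prop:AGP} suffice.
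\end{Remark}

\end{document}
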